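\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Kernel Density Estimation Bias and the Spherical Maximal Theorem for Nested Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{KDE Bias and Nested Ellipsoids}
\institute{}
\maketitle

\begin{abstract}
The bias of a kernel density estimator at a given point can blow up if the kernel has spikes in its tail, or if the bandwidth eigenvalues vanish at different rates. We study what happens at almost every point, for densities without any smoothness. The only requirement on the bandwidths is that their ellipsoids shrink monotonically. We obtain two results in every dimension $d\geqslant 2$.
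\begin{enumerate}[(a)]
\item For the bias to vanish for all densities, the classical integrable radial majorant is \emph{necessary but not sufficient}. A $\log\log$ moment of the majorant suffices, and no smaller power of $\log\log$ does.
\item For densities in $L^p$, every integrable radial kernel works, \emph{however slowly it decays}, if and only if $p>d/(d-1)$.
\end{enumerate}
Part (b) follows from our main theorem. The spherical maximal inequality of Stein and Bourgain holds, in the same range of exponents, for any family of concentric ellipsoids ordered by inclusion, with a constant independent of the family.
\end{abstract}

\section{Introduction}

\subsection{Kernel Density Estimation}

\paragraph{The estimator and its bias}
Let $d\geqslant2$. A \emph{kernel} is a real function $K\in L^1(\R^d)$ with $\int K=1$, and a \emph{bandwidth} is an invertible matrix $h$. Write $|h|=|\det h|$ and $K_h(u)=|h|^{-1}K(h^{-1}u)$. For a sample $X_1,\dots,X_n$ from a density $f$, the estimator $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$ satisfies
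\begin{align}\label{eq:bias}
\mathsf{bias}(\hat f(x))=K_h\star f(x)-f(x),\qquad
\mathsf{Var}(\hat f(x))\leqslant\frac{\|K\|_\infty}{n|h|}\,|K|_h\star f(x).
\end{align}
Skorski~\cite{Sk} used radial kernels made of thin spherical shells to show that smoothness and moments of $K$ do not control the bias at a fixed point. His remedy is to require decay faster than $|u|^{-d}$ together with the eigenvalue balance $\|h\|^d/|h|=O(1)$.

\paragraph{Almost everywhere convergence}
A general density is defined only up to a null set, so under minimal assumptions one asks for the bias to vanish almost everywhere. For scalar bandwidths this holds for every density when the \emph{radial majorant}
\[
\Psi_K(u)=\operatorname*{ess\,sup}_{|v|\geqslant|u|}|K(v)|
\]
is integrable~\cite[Ch.~III]{SteinBook}. For unrestricted matrices it fails even for the uniform kernel and bounded densities, as is well known from differentiation theory~\cite{Guzman}.

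\paragraph{Nested bandwidths}
Let $B$ be the unit ball. A family $\cH$ of bandwidths is a \emph{chain} if the ellipsoids $hB$ are totally ordered by inclusion. Equivalently, the matrices $H=hh^T$ are totally ordered as quadratic forms, and we call such a family of positive definite matrices a chain too. A sequence $(h_n)$ is \emph{nested} if $h_{n+1}B\subset h_nB$ and $\|h_n\|\to0$. The axes may rotate and may shrink at unrelated, irregular rates. For example, any diagonal sequence whose entries decrease to zero is nested.

A kernel is \emph{$p$-admissible} if $K_{h_n}\star f\to f$ almost everywhere for every nested sequence and every density $f\in L^p$. Thus $1$-admissibility concerns all densities.

\subsection{Contribution of this paper}

We ask how much decay admissibility requires. Theorem~\ref{thm:L1} treats $p=1$. Theorem~\ref{thm:main}, the main result, is a maximal inequality for averages over the surfaces of nested ellipsoids. For radial kernels it removes the need for decay exactly when $p>d/(d-1)$, and for smaller $p$ it gives the trade-off between decay and moments.

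The closest earlier results are the following.
\begin{itemize}
\item \emph{Spherical means.} For scalar bandwidths, Theorem~\ref{thm:main} is due to Stein~\cite{Stein76} for $d\geqslant3$ and to Bourgain~\cite{Bourgain} for $d=2$. Non-isotropic dilation groups were considered by Greenleaf~\cite{Greenleaf}. In these settings each frequency is active at boundedly many scales. This fails along a general chain, where one axis can stay almost constant while another is halved arbitrarily often. A chain is also only Lipschitz in its parameter, so the curvature used in the plane is missing.
\item \emph{Multiparameter ellipsoids.} Lee, Lee and Oh~\cite{LLO} bounded the maximal function over all ellipses with axes of length about one for $p>12$. Hickman and Zahl~\cite{HZ} treated all axis-parallel ellipsoids for $d\geqslant3$ and $p>2$. Such families do not have the spherical range of exponents.
\item \emph{Conditions on kernels.} For scalar bandwidths see Shapiro~\cite{Shapiro} and de Guzm\'an~\cite[Ch.~10]{Guzman}. For nonnegative kernels an integrable majorant is necessary for convergence at all Lebesgue points~\cite{CS}. By a theorem of Z\'o~\cite{Zo}, it is not necessary for convergence almost everywhere. So the classical condition is sufficient and not necessary for scalars, and we show that the reverse holds for nested matrices.
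\end{itemize}
We do not characterize individual $1$-admissible kernels: our necessary and sufficient conditions differ by a $\log\log$ weight, whose exponent is sharp. We also leave open the borderline case of Corollary~\ref{cor:trade}.

\section{Results}

\subsection{Maximal functions and divergence}

Put $K^*_\cH f=\sup_{h\in\cH}|K_h\star f|$. Constants, including those implicit in $\lesssim$, never depend on the chain. It therefore suffices to prove upper bounds for finite chains. For invertible $A$ the family $A\cH$ is again a chain, and by a change of variables its maximal operator has the same norms.

Convergence is uniform for continuous compactly supported $f$. Hence, for $p<\infty$, a weak $(p,p)$ bound for $K^*_\cH$ over all finite chains implies $p$-admissibility. We need two standard facts.

\begin{lemma}[Solid ellipsoids]\label{lem:solid}
For a countable chain $\cH$, the operator $(\one_B)^*_\cH$ is of weak type $(1,1)$ with a constant depending only on $d$. If $\Psi\geqslant0$ is radial and nonincreasing and $p>1$, then $\|\Psi^*_\cH f\|_p\leqslant C_{d,p}\|\Psi\|_1\|f\|_p$.
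\end{lemma}
\begin{proof}
If $hB\subset h'B$ and $x+hB$ meets $x'+h'B$, then $x+hB\subset x'+3h'B$. So Vitali's argument gives the weak bound, and interpolation gives the $L^p$ bound. Finally, $\Psi$ is a mixture of indicators of balls $rB$, each $r\cH$ is a chain, and Minkowski's inequality applies. \qed
\end{proof}

The second fact is a form of Stein's principle~\cite{Stein61}.

\begin{lemma}[Divergence]\label{lem:div}
Let $1\leqslant p\leqslant2$. Suppose that $t^p|\{K^*_\cH g>t\}|/\|g\|_p^p$ is unbounded over $t>0$, bounded compactly supported $g$, and chains $\cH$ from some collection. Then there are a nested sequence $(h_n)$, consisting of positive multiples of matrices from these chains, and a compactly supported density $f\in L^p$ such that $\limsup_n|K_{h_n}\star f|=\infty$ on a set of positive measure.
\end{lemma}
\begin{proof}
Fix an integer $m$ and a large $M$. Each $K_h\star g$ is continuous, so there are $g$, a finite subchain $\cH_m$, and a compact set $E\subset\{K^*_{\cH_m}g>1\}$ with $|E|>M\|g\|_p^p$. These properties survive a common dilation of $g$, $E$ and $\cH_m$. Shrink them so that $E$ and $\operatorname{supp}g$ lie in $B$, and so that the ellipsoids of $\cH_m$ lie inside $B/m$ and inside those of $\cH_{m-1}$.

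Let $N=\lceil m|2B|/|E|\rceil$. Take independent $y_1,\dots,y_N$ uniform on $2B$ and independent standard normal $\gamma_1,\dots,\gamma_N$. Set $F_m=m^2\sum_i\gamma_ig(\cdot-y_i)$. A point $x\in B$ misses every $y_i+E$ with probability at most $e^{-m}$. Otherwise, given the $y_i$, some $K_h\star F_m(x)$ is normal with standard deviation at least $m^2$. Using also $p\leqslant 2$, we get
\[
\E\,|\{x\in B:K^*_{\cH_m}F_m(x)\leqslant m\}|\leqslant 2|B|/m,\qquad
\E\|F_m\|_p^p\lesssim m^{2p+1}/M .
\]
For large $M$, fix a realization with $\|F_m\|_p\leqslant1/m$ for which this set has measure at most $6|B|/m$.

List the chains $\cH_m$ as one nested sequence. The set of $f\in L^p(3B)$ with
\[
|\{x\in B:\sup\nolimits_n|K_{h_n}\star f(x)|>k\}|>|B|-1/k
\]
is open. It is dense, since it contains $f_0+F_m$ for bounded $f_0$ and large $m$. By Baire's theorem some $f$ lies in all these sets. The positive or the negative part of $f$, normalized, is the required density. \qed
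\end{proof}

\begin{remark}[Consequences for the estimator]
The chains $\cH_m$ can be shrunk as much as we like, and terms can be repeated. So in all counterexamples below we can arrange that $n|h_n|\to\infty$ and that $\|h_n\|^d/|h_n|$ grows arbitrarily slowly in terms of $1/\|h_n\|$. In all positive results the maximal bound also holds for $|K|$. By~\eqref{eq:bias}, they give mean square consistency almost everywhere when $K$ is bounded and $n|h_n|\to\infty$.
\end{remark}

\subsection{Necessary kernel decay for arbitrary densities}

Let $w(u)=\log\bigl(2+\bigl|\log|u|\bigr|\bigr)$.

\begin{theorem}[Kernel decay for all densities]\label{thm:L1}
\begin{enumerate}[(a)]
\item If $K$ is $1$-admissible, then $\int\Psi_K<\infty$. For radial $K$, diagonal bandwidths already force this.
\item If $\int\Psi_K\,w<\infty$, then $K$ is $1$-admissible.
\item There is a smooth, bounded, positive, radially decreasing kernel $K=\Psi_K$ with $\int Kw^\beta<\infty$ for all $0\leqslant\beta<1$ that is not $1$-admissible. It is a scale mixture of Gaussians, and it fails along a nested diagonal sequence.
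\end{enumerate}
\end{theorem}

Part (c) rests on a dyadic construction. For $a,b\in\Z$, let $\E_{a,b}$ be the conditional expectation on $[0,1)^2$ given the first $a$ binary digits of $x_1$ and the first $b$ binary digits of $x_2$. A nonpositive index means that no digit of that coordinate is given. The construction exhausts the square by crosses at successive scales, an idea that goes back to Bohr's example in strong differentiation (see~\cite{Guzman}).

\begin{lemma}[Dyadic model]\label{lem:dyadic}
For every $m\geqslant2$ there are an integer $L$ with $\log L\lesssim m\log m$, a set $J\subset\{0,\dots,L\}$, a set $\Gamma\subset\{0,\dots,L\}^2$ that is totally ordered coordinatewise, and a density $f$ on $[0,1)^2$ such that
\[
G:=\max_{(u,v)\in\Gamma}\frac1{|J|}\sum_{j\in J}\E_{u-j,v-j}f
\]
is at least $m/8$ on a set of measure at least $3/8$.
\end{lemma}
\begin{proof}
Let $q\in[4m,8m)$ be a power of two, and let $\theta=1-1/(2q)$. Start with $L=q$, $J=\{0\}$, $\Gamma=\{(0,0)\}$ and $f=1$. We describe a step $(L,J,\Gamma,f)\mapsto(L^+,J^+,\Gamma^+,f^+)$ and apply it $m$ times. Throughout, $f$ depends only on the first $L$ digits of each coordinate. So $f$ and $G$ are functions of two $L$-bit strings.

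\emph{The new density.} Put $D=6Lq^2$. Cut the first $D$ digits of each coordinate into $q^2$ rounds, and cut each round into six blocks of length $L$. In round $i$ define the following.
\begin{itemize}
\item $U_i,V_i,W_i$ are the second, fourth and sixth blocks of $x_1$.
\item $A_i$ is the event that the third block of $x_1$ starts with $\log_2q$ zeros.
\item $U_i',V_i',W_i',A_i'$ are defined from $x_2$ in the same way.
\item $C_i$ is the event that no $A_l$ or $A_l'$ with $l<i$ occurs.
\end{itemize}
With $\oplus$ denoting bitwise addition, set
\[
y_i=(W_i,\;U_i'\oplus V_i),\qquad y_i'=(U_i\oplus V_i',\;W_i').
\]
These pairs are uniform, and they are independent of each other and of all the events above. Define
\[
f^+=c+2\theta q\sum_{i=1}^{q^2}\one_{C_i\cap A_i\cap A_i'}\,f(y_i)f(y_i').
\]
The second term has mean at most $(2\theta/q)/(1-(1-1/q)^2)=1$. So some constant $c\geqslant0$ makes $f^+$ a density.

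Let $o_i=6L(i-1)$ and $|a|,|b|\leqslant L$. Condition on the first $o_i+5L+a$ digits of $x_1$ and the first $o_i+L+b$ digits of $x_2$. This determines $C_i$, $A_i$ and $V_i$, and reveals exactly the first $a$ and $b$ digits of the two components of $y_i$. It reveals nothing about $A_i'$, $V_i'$ or $W_i'$. Integrating these out replaces $\one_{A_i'}f(y_i')$ by $1/q$. This gives the first inequality below, and the second is symmetric:
\begin{align}
\E_{o_i+5L+a,\;o_i+L+b}f^+&\geqslant2\theta\,\one_{C_i\cap A_i}\,(\E_{a,b}f)(y_i),\label{eq:first}\\
\E_{o_i+L+a,\;o_i+5L+b}f^+&\geqslant2\theta\,\one_{C_i\cap A_i'}\,(\E_{a,b}f)(y_i').\label{eq:second}
\end{align}

\emph{The new scales.} Put $L^+=2D$, $J^+=J\cup(D+J)$ and
\[
\Gamma^+=\bigcup_i\bigl[(o_i+5L,\,o_i+L)+\Gamma\bigr]\;\cup\;\bigcup_i\bigl[(D+o_i+L,\,D+o_i+5L)+\Gamma\bigr].
\]
These copies of $\Gamma$ lie in successive squares of side $6L$ along the diagonal, so $\Gamma^+$ is totally ordered.

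For $(u,v)$ in the first union and $j\in D+J$ we have $\E_{u-j,v-j}f^+=1$. Together with~\eqref{eq:first} for $j\in J$, this gives
\[
G^+\geqslant\theta G(y_i)+\tfrac12\quad\text{on }C_i\cap A_i.
\]
For the second union, \eqref{eq:second} applied to $j\in D+J$ gives
\[
G^+\geqslant\theta G(y_i')\quad\text{on }(C_i\cap A_i')\setminus A_i.
\]

\emph{Iteration.} Call the union over $i$ of the first events a \emph{gain}, the union of the second a \emph{pass}, and the rest a \emph{failure}. A gain is at least as likely as a pass. A failure has probability $(1-1/q)^{2q^2}\leqslant1/q$. Given a gain or a pass, the relevant $y_i$ or $y_i'$ is uniform. So unfolding the $m$ steps produces $m$ independent outcomes.

With probability at least $3/4$ there is no failure. Given this, there are at least $m/2$ gains with probability at least $1/2$. In that case $G\geqslant\theta^m m/4\geqslant m/8$. The final value of $L$ is $q(12q^2)^m$. \qed
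\end{proof}

\begin{proof}[of Theorem~\ref{thm:L1}]
For $j\in\Z$, let $b_j$ be the essential supremum of $|K|$ on $\{2^j\leqslant|u|<2^{j+1}\}$. Then $\Psi_K\leqslant\sum_jb_j\one_{2^{j+1}B}$, and $\Psi_K\geqslant b_j$ on $2^jB$.

(a) Suppose $\int\Psi_K=\infty$, so that $\sum_j2^{jd}b_j=\infty$. For finitely many $j$, choose a Lebesgue point $u_j$ of $K$ with $2^j\leqslant|u_j|<2^{j+1}$ and $c_j=|K(u_j)|>0$. We can make $\sum_j2^{jd}c_j$ as large as we wish.

The matrices $h=\operatorname{diag}(1,t,\dots,t)\,O$, with $t>0$ and $O$ orthogonal, form a chain $\cH$. Write $x=(x_1,x')$ and consider the disjoint sets
\[
E_j=\bigl\{2^{j-2}\leqslant x_1<2^{j-1},\ \ 0<|x'|<\tfrac12|u_j|\,c_j^{1/(d-1)}\bigr\},\qquad |E_j|\gtrsim2^{jd}c_j.
\]
For $x\in E_j$ take $t=|x'|(|u_j|^2-x_1^2)^{-1/2}<c_j^{1/(d-1)}$. Then $|(x_1,x'/t)|=|u_j|$, so we can choose $O$ with $h^{-1}x=u_j$. Thus $x$ is a Lebesgue point of $K_h$, and $|K_h(x)|=t^{1-d}c_j>1$.

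Let $g_\varepsilon$ be the uniform density on $\varepsilon B$. By Fatou's lemma,
\[
\liminf_{\varepsilon\to0}|\{K^*_\cH g_\varepsilon>1\}|\geqslant\sum_j|E_j|.
\]
Lemma~\ref{lem:div} now applies. If $K$ is radial, then $K_h$ does not depend on $O$, so diagonal matrices suffice.

(b) We add weak type bounds as in Stein and Weiss~\cite{SW}. Let $a_j=2^{jd}b_j$ and $T_j=(2+|j|)^2$. By assumption $\sum_ja_j\log T_j<\infty$. For $\|f\|_1=1$ we have $K^*_\cH f\lesssim\sum_ja_jM_j$, where $M_j=(\one_B)^*_{2^{j+1}\cH}f$. By Lemma~\ref{lem:solid}, $|\{M_j>t\}|\lesssim1/t$.

The union of the sets $\{M_j>tT_j\}$ has measure $\lesssim1/t$. Outside it,
\[
\sum_ja_jM_j\leqslant t\sum_ja_j+\sum_ja_jM_j\one_{\{t<M_j\leqslant tT_j\}}.
\]
The last sum has integral $\lesssim\sum_ja_j(1+\log T_j)<\infty$. Markov's inequality gives the weak $(1,1)$ bound.

(c) Let $\varphi$ be the standard Gaussian density. Take $L,J,\Gamma,f$ from Lemma~\ref{lem:dyadic} and put
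\[
K^{(m)}=\frac1{|J|}\sum_{j\in J}\varphi_{2^jI},\qquad
\cH=\{\operatorname{diag}(2^{-u},2^{-v},1,\dots,1):(u,v)\in\Gamma\}.
\]
Extend $f$ periodically and set $g(x)=f(x_1,x_2)\one_Q(x)$, where $Q=[0,2^L)^d$. Then $\|g\|_1=|Q|$.

The dyadic box containing $x\in Q$ with sides $2^{j-u},2^{j-v},2^j,\dots,2^j$ lies in $Q$. Comparing the Gaussian with the average over this box gives $\varphi_{2^jh}\star g\gtrsim\E_{u-j,v-j}f$ on $Q$. Hence $(K^{(m)})^*_\cH g\gtrsim m$ on a set of measure at least $\frac38\|g\|_1$. Also $\int K^{(m)}w^\beta\lesssim(m\log m)^\beta$, because $w(2^ju)\leqslant w(u)+\log(2+j)$.

Let $K=\frac12\sum_{k\geqslant1}k2^{-k}K^{(2^k)}$. This is a mixture of Gaussians of scale at least one, and $\int Kw^\beta<\infty$ for $\beta<1$. Its weak $(1,1)$ constant over diagonal chains is $\gtrsim k$ for every $k$. Lemma~\ref{lem:div} finishes the proof. \qed
\end{proof}

\subsection{Radial kernels under nested bandwidths}

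Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\sigma_h\star f(x)=\int f(x-hu)\dd\sigma(u)$.

\begin{theorem}[Spherical maximal theorem for nested ellipsoids]\label{thm:main}
Let $d\geqslant2$ and $p>d/(d-1)$. For every chain $\cH$ and every continuous compactly supported $f$,
\[
\Bigl\|\sup_{h\in\cH}|\sigma_h\star f|\Bigr\|_p\leqslant C_{d,p}\|f\|_p .
\]
\end{theorem}

\begin{corollary}[When no decay is needed]\label{cor:radial}
If $p>d/(d-1)$, then every kernel dominated in absolute value by an integrable radial function is $p$-admissible. If $1\leqslant p\leqslant d/(d-1)$, then some smooth, bounded, nonnegative radial kernel is not $p$-admissible.
\end{corollary}

The dominating function need not be monotone, so the shell kernels of~\cite{Sk} are covered. Below the threshold, moments can be traded for decay.

\begin{corollary}[Decay versus moments]\label{cor:trade}
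Let $1<p\leqslant d/(d-1)$, $\vartheta=d(1-1/p)$, $0\leqslant\alpha\leqslant d$ and $\ell\geqslant0$. Consider radial kernels with $|K(u)|\lesssim(1+|u|)^{-\alpha}$ and $\int|u|^\ell|K(u)|\dd u<\infty$. All of them are $p$-admissible if
\[
\vartheta\ell>(1-\vartheta)(d-\alpha).
\]
If the opposite strict inequality holds, then some smooth nonnegative kernel of this kind is not.
\end{corollary}

\begin{remark}[Balanced eigenvalues cannot replace nesting]
For $x$ near $e_d$, let $h$ fix $e_1,\dots,e_{d-1}$ and send $e_d$ to $x$. These matrices are close to the identity. The indicator $g$ of $[-\sqrt\varepsilon,\sqrt\varepsilon]^{d-1}\times[-\varepsilon,\varepsilon]$ satisfies $\sigma_h\star g(x)\gtrsim\varepsilon^{(d-1)/2}$. By this standard Knapp example, the inequality of Theorem~\ref{thm:main} fails for balanced families whenever $p<(d+1)/(d-1)$.
\end{remark}

\paragraph{The $L^2$ estimate}
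We write $m(D)$ for the Fourier multiplier with symbol $m$, and $q_H(\xi)=\xi^TH\xi$. The operator $P_H=e^{-q_H(D)}$ is convolution with the Gaussian density of covariance $2H$, and $P_HP_{H'}=P_{H+H'}$. For a finite chain $(H_t)$, Lemma~\ref{lem:solid} and duality give
\begin{align}\label{eq:gauss}
\bigl\|\max_tP_{H_t}|g|\bigr\|_2\lesssim\|g\|_2,\qquad
\Bigl\|\sum_tP_{H_t}g_t\Bigr\|_2\lesssim\Bigl\|\sum_tg_t\Bigr\|_2,
\end{align}
where the $g_t$ have disjoint supports. The next lemma takes the place of orthogonality between scales. Its proof starts from the classical linearization and $TT^*$ method.

\begin{lemma}[Multipliers along a chain]\label{lem:L2}
Let $H_1\leqslant\dots\leqslant H_N$ be positive definite and let $a\geqslant2$. Let $\phi\in C^1(\R)$ be real and supported in $[0,4]$, with $|\phi|\leqslant1$ and $|\phi'|\leqslant a$. Then
\[
\bigl\|\max_t|\phi(q_{H_t}(D))f|\bigr\|_2\leqslant C_d\sqrt{a\log a}\,\|f\|_2 .
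\]
\end{lemma}
\begin{proof}
Write $q_t=q_{H_t}$. By duality it suffices to show that $\|\sum_t\phi(q_t(D))g_t\|_2^2\lesssim a\log a\sum_t\|g_t\|_2^2$ for disjointly supported $g_t$.

\emph{Step 1: reduction to Gaussians.} Put $\psi(r)=e^r\phi(r)$ and $v=a\psi-\psi'$. Then $\|v\|_2^2\lesssim a^2$ and
\[
\phi(q)=e^{-q}\int_q^\infty e^{-a(r-q)}v(r)\dd r.
\]
By the Cauchy--Schwarz inequality in $r$, for any complex numbers $c_t$,
\[
\Bigl|\sum_t\phi(q_t)c_t\Bigr|^2\leqslant\frac{\|v\|_2^2}{2a}\sum_{s,t}e^{-q_s-q_t-a|q_t-q_s|}\,c_s\overline{c_t}.
\]
For $s\leqslant t$, nesting gives $|q_t-q_s|=q_t-q_s$ at every $\xi$. So the exponential is the symbol of $P_{C_{st}}$, where
\[
C_{st}=(a+1)H_t-(a-1)H_s.
\]
Take $c_t=\hat g_t(\xi)$ and apply Plancherel's theorem. Gaussian kernels are positive, so we may then replace $g_t$ by $|g_t|$. It remains to prove, for disjointly supported $g_t\geqslant0$, that
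\begin{align}\label{eq:energy}
\sum_{s\leqslant t}\langle P_{C_{st}}g_s,g_t\rangle\lesssim\log a\sum_t\|g_t\|_2^2.
\end{align}

\emph{Step 2: grouping the pairs.} For $s\leqslant t$ define
\[
\rho(s,t)=\log_2\frac{\det C_{st}}{\det(2H_t)}
=\log_2\det\Bigl(\frac{a+1}2I-\frac{a-1}2H_s^{1/2}H_t^{-1}H_s^{1/2}\Bigr).
\]
The first expression is nonincreasing in $s$, and the second is nondecreasing in $t$. Also $\rho(t,t)=0$ and $0\leqslant\rho\leqslant d\log_2a$. It thus suffices to fix an integer $k\geqslant0$ and to bound by $C\sum_t\|g_t\|_2^2$ the contribution of the pairs with $k\leqslant\rho(s,t)<k+1$.

Split $\{1,\dots,N\}$ greedily into consecutive intervals $I_1,I_2,\dots$. The interval $I_i$ starts at $m_i$ and consists of all $t\geqslant m_i$ with $\rho(m_i,t)<k+1$. Then $\rho(m_i,m_{i+1})\geqslant k+1$. By monotonicity, each of our pairs lies in one interval or in two adjacent ones. Put $g^{(i)}=\sum_{t\in I_i}g_t$.

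\emph{Step 3: pairs in one interval.} If $s,t\in I_i$ and $\rho(s,t)\geqslant k$, then $C_{st}\leqslant C_{m_it}$ and $\det C_{m_it}\leqslant2\det C_{st}$. So the kernel of $P_{C_{st}}$ is pointwise at most $\sqrt2$ times that of $P_{C_{m_it}}$. The matrices $C_{m_it}$ form a chain in $t$. By~\eqref{eq:gauss}, these pairs contribute at most
\[
\sqrt2\,\bigl\langle\max_{t\in I_i}P_{C_{m_it}}g^{(i)},g^{(i)}\bigr\rangle\lesssim\|g^{(i)}\|_2^2.
\]

\emph{Step 4: pairs in adjacent intervals.} Let $s\in I_i$, $t\in I_{i+1}$ and $m=m_{i+1}$. Then $C_{st}=A_s+A_t'$, where
\[
A_s=aH_m-(a-1)H_s,\qquad A_t'=(a+1)H_t-aH_m.
\]
Both families are chains of positive definite matrices. By~\eqref{eq:gauss}, these pairs contribute at most
\[
\Bigl\langle\sum_{s\in I_i}P_{A_s}g_s,\sum_{t\in I_{i+1}}P_{A_t'}g_t\Bigr\rangle\lesssim\|g^{(i)}\|_2\|g^{(i+1)}\|_2.
\]
Since $\sum_i\|g^{(i)}\|_2^2=\sum_t\|g_t\|_2^2$, summing over $i$ and $k$ proves~\eqref{eq:energy}. \qed
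\end{proof}

\paragraph{Frequency decomposition}
Fix a smooth nonincreasing function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $\sigma=\sum_\lambda\sigma^\lambda$ over $\lambda=1,2,4,\dots$, where
\[
\widehat{\sigma^1}(\xi)=\hat\sigma(\xi)\eta(|\xi|),\qquad
\widehat{\sigma^\lambda}(\xi)=\hat\sigma(\xi)\bigl(\eta(|\xi|/\lambda)-\eta(2|\xi|/\lambda)\bigr)\quad(\lambda\geqslant2).
\]
Convolution with $\sigma^\lambda_h$ depends only on $H=hh^T$, and we denote it by $T_H^\lambda$. For a finite chain put $S^\lambda f=\max_H|T^\lambda_Hf|$. We interpolate such operators as linear maps with values in $\ell^\infty$.

We use the standard bounds $\|\sigma^\lambda\|_1\lesssim1$, $|\sigma^\lambda(u)|\lesssim\lambda(1+|u|)^{-d-1}$ and $|\hat\sigma|+|\nabla\hat\sigma|\lesssim(1+|\xi|)^{-(d-1)/2}$. For $\lambda\geqslant2$ the symbol of $T_H^\lambda$ is therefore $C\lambda^{-(d-1)/2}\phi(q_H/\lambda^2)$, with $\phi$ as in Lemma~\ref{lem:L2} and $a=\lambda$. Lemmas~\ref{lem:solid} and~\ref{lem:L2} give, for every $p_0>1$,
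\begin{align}\label{eq:three}
\|S^\lambda\|_{p_0\to p_0}\lesssim\lambda,\quad
\|S^\lambda\|_{2\to2}\lesssim\lambda^{1-d/2}\sqrt{\log2\lambda},\quad
\|S^\lambda\|_{\infty\to\infty}\lesssim1.
\end{align}

\paragraph{The gain in the plane}
For $d=2$ the bounds~\eqref{eq:three} are not summable, and we use two published results. The first is the conical form~\cite{BGHS} of the Bourgain--Demeter--Guth theorem~\cite{BDG}. Applying it to ellipses is an idea of Lee, Lee and Oh~\cite{LLO}.

\begin{lemma}[Decoupling~\cite{BDG,BGHS}]\label{lem:dec}
Let $\gamma:\R/2\pi\Z\to\R^4$ be smooth, with $\gamma',\dots,\gamma^{(4)}$ linearly independent at every point, and let $A\geqslant1$. Suppose that $F_l\in L^{20}(\R^5)$, $1\leqslant l\leqslant N$, has Fourier support within distance $AN^{-4}$ of
\[
\{r(\gamma(\theta),1):\ A^{-1}\leqslant r\leqslant A,\ |\theta-2\pi l/N|\leqslant A/N\}.
\]
Then $\|\sum_lF_l\|_{20}^{20}\leqslant C_{\gamma,A,\varepsilon}N^{9+\varepsilon}\sum_l\|F_l\|_{20}^{20}$ for every $\varepsilon>0$.
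\end{lemma}

The second is the \emph{sector estimate} of Seeger, Sogge and Stein~\cite{SSS}, which follows by integration by parts. Let $\Phi$ be real, smooth on $\R^2\setminus\{0\}$ and homogeneous of degree one. Let $b$ be a bump function adapted to a sector $\{|\xi|\sim\lambda,\ |\arg\xi-\theta_0|\lesssim\lambda^{-1/2}\}$. Then the inverse Fourier transform of $e^{i\Phi}b$ has $L^1$ norm bounded, uniformly in $\lambda$, by a polynomial in the sup norms of finitely many derivatives of $\Phi$ on the unit circle.

We also recall that for $d=2$ and $\lambda\geqslant2$,
\begin{align}\label{eq:bessel}
\widehat{\sigma^\lambda}(\xi)=\lambda^{-1/2}\sum_\pm e^{\pm i|\xi|}b_\pm(|\xi|/\lambda),
\end{align}
where $b_\pm$ are supported in $[1/2,2]$ and each of their derivatives is bounded uniformly in $\lambda$.

\begin{lemma}[Chains at one scale]\label{lem:local}
Let $d=2$. If all matrices of the chain lie between $G$ and $2G$ for some positive definite $G$, then $\|S^\lambda f\|_{20}^{20}\lesssim\lambda^{-1/10}\|f\|_{20}^{20}$.
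\end{lemma}
\begin{proof}
We may assume that $G=I$, that $\lambda\geqslant4$ and that $f$ is a Schwartz function. Put $\delta=\lambda^{-1/2}$. For members of a chain, $H-H'$ is semidefinite, so $\|H-H'\|\leqslant|\operatorname{tr}H-\operatorname{tr}H'|$. The chain therefore splits into $O(\lambda^{1/2})$ sets of diameter at most $\delta$. In each set, change variables so that one member becomes $I$. It then suffices to prove
\begin{align}\label{eq:ball}
\Bigl\|\sup_{\|Z\|\leqslant\delta}|T^\lambda_{I+Z}f|\Bigr\|_{20}^{20}\lesssim\lambda^{-5/8+\varepsilon}\|f\|_{20}^{20},
\end{align}
where $Z$ ranges over all symmetric matrices of norm at most $\delta$.

Put $\Phi_Z(\xi)=|\xi|+\xi^TZ\xi/(2|\xi|)$. For $|\xi|\sim\lambda$, the difference $\sqrt{q_{I+Z}(\xi)}-\Phi_Z(\xi)$ and its derivatives in the variable $\xi/\lambda$ are $O(\lambda\delta^2)=O(1)$. By~\eqref{eq:bessel}, the symbol of $T^\lambda_{I+Z}$ is
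\[
\lambda^{-1/2}\sum_\pm\beta_{Z,\pm}(\xi/\lambda)\,\chi(|\xi|/\lambda)\,e^{\pm i\Phi_Z(\xi)}.
\]
Here $\chi$ is a fixed smooth cutoff supported in $[1/4,4]$, and the $\beta_{Z,\pm}$ are uniformly smooth with supports in a fixed annulus. The kernel of $\beta_{Z,\pm}(D/\lambda)$ is at most $C\lambda^2(1+\lambda|x|)^{-3}$ for all $Z$, so this factor can be discarded. By conjugation it is enough to treat the plus sign.

Write $Z=\left(\begin{smallmatrix}z_3+z_1&z_2\\z_2&z_3-z_1\end{smallmatrix}\right)$ with $z\in\R^3$, and note that $|z|\leqslant\|Z\|$. Choose a Schwartz function $\zeta$ on $\R^3$ with compact Fourier support and $|\zeta|\geqslant1$ on the unit ball. Define
\[
F(x,z)=\zeta(z/\delta)\,\bigl[e^{i\Phi_Z(D)}\chi(|D|/\lambda)f\bigr](x).
\]
Its frequencies in $z$ are $O(\lambda)$, so Bernstein's inequality gives
\begin{align}\label{eq:bern}
\int\sup_z|F(x,z)|^{20}\dd x\lesssim\lambda^3\|F\|_{20}^{20}.
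\end{align}

For $\xi=r(\cos\theta,\sin\theta)$ we have $\xi^TZ\xi/|\xi|=r(z_1\cos2\theta+z_2\sin2\theta+z_3)$. Hence $\hat F$ is supported within $O(\lambda^{1/2})$ of the points $\frac r2(\gamma(\theta),1)$ with $r\sim\lambda$, where
\[
\gamma(\theta)=(2\cos\theta,\,2\sin\theta,\,\cos2\theta,\,\sin2\theta).
\]
The first four derivatives of $\gamma$ are independent. Let $N=\lceil\lambda^{1/8}\rceil$, and write $F=\sum_{l=1}^NF_l$ using a smooth partition of unity in $\theta$ at scale $1/N$. After rescaling by $\lambda$, Lemma~\ref{lem:dec} gives
\begin{align}\label{eq:dec}
\|F\|_{20}^{20}\lesssim\lambda^{9/8+\varepsilon}\sum_l\|F_l\|_{20}^{20}.
\end{align}

Fix $z$ and omit the factor $\zeta(z/\delta)$. By Plancherel's theorem, the map $f\mapsto(F_l(\cdot,z))_l$ is bounded from $L^2$ to $\ell^2(L^2)$. Each arc consists of $O(\lambda^{3/8})$ sectors of aperture $\lambda^{-1/2}$. By the sector estimate, the norm of the map from $L^\infty$ to $\ell^\infty(L^\infty)$ is $\lesssim\lambda^{3/8}(1+|z|)^C$. Interpolating, and then integrating in $z$ against $|\zeta(z/\delta)|^{20}$, we get
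\begin{align}\label{eq:pieces}
\sum_l\|F_l\|_{20}^{20}\lesssim\delta^3\,(\lambda^{3/8})^{18}\,\|f\|_{20}^{20}.
\end{align}
Combine the amplitude $(\lambda^{-1/2})^{20}$ with~\eqref{eq:bern}, \eqref{eq:dec} and~\eqref{eq:pieces}. The exponent of $\lambda$ is
\[
-10+3+\frac98-\frac32+\frac{27}4+\varepsilon=-\frac58+\varepsilon,
\]
which proves~\eqref{eq:ball}. \qed
\end{proof}

\begin{lemma}[Arbitrary planar chains]\label{lem:global}
Let $d=2$. There is $\varepsilon_0>0$ such that $\|S^\lambda\|_{40\to40}\lesssim\lambda^{-\varepsilon_0}$ for every finite chain.
\end{lemma}
\begin{proof}
Assume $\lambda\geqslant2$. Enlarge the chain by the segments between consecutive matrices, and by scalar multiples at both ends. The enlarged chain contains matrices $G_k$, $k\in\Z$, with $\det G_k=2^k$. The eigenvalues of $G_k^{-1}G_{k+1}$ are at least $1$ and have product $2$, so $G_k\leqslant G_{k+1}\leqslant2G_k$.

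Let $\Pi_k$ be the multiplier with symbol $\eta(\sqrt{q_{G_k}}/(2\lambda))$. These symbols lie in $[0,1]$ and decrease in $k$, and their kernels all have the same $L^1$ norm. Put $L=1+2\log_2\lambda$ and $\Delta_k=\Pi_k-\Pi_{k+L}$. Assign to each $H$ an index $k$ with $G_k\leqslant H\leqslant G_{k+1}$. Then $T_H^\lambda\Pi_k=T_H^\lambda$, so
\[
T^\lambda_H=T^\lambda_H\Delta_k+T^\lambda_H\Pi_{k+L}.
\]
Let $S'$ and $S''$ be the maximal operators of the two terms.

By telescoping, the nonnegative symbols of the $\Delta_k$ sum to at most $L$. Thus $\sum_k\|\Delta_kf\|_2^2\leqslant L\|f\|_2^2$. Also $\sup_k\|\Delta_kf\|_\infty\lesssim\|f\|_\infty$. Lemma~\ref{lem:local} and interpolation give
\[
\|S'f\|_{20}^{20}\lesssim\lambda^{-1/10}\sum_k\|\Delta_kf\|_{20}^{20}\lesssim L\lambda^{-1/10}\|f\|_{20}^{20}.
\]
Since $S'$ is uniformly bounded on $L^\infty$, its norm on $L^{40}$ decays like a power of $\lambda$.

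For the second term, choose coordinates in which $H=I$ and $G_{k+L}$ is diagonal. In these coordinates $\det G_{k+L}\geqslant2^{L-1}=\lambda^2$, so one diagonal entry, say the second, is at least $\lambda$. The symbol of $\Pi_{k+L}$ is then supported in $\{|\xi_2|\leqslant4\lambda^{1/2}\}$. Within $|\xi|\sim\lambda$, this strip meets only $O(1)$ sectors of aperture $\lambda^{-1/2}$. By~\eqref{eq:bessel} and the sector estimate, the kernel of $T^\lambda_H\Pi_{k+L}$ has $L^1$ norm $\lesssim\lambda^{-1/2}$. This norm does not depend on the coordinates, so $\|S''\|_{\infty\to\infty}\lesssim\lambda^{-1/2}$.

Finally $S''\leqslant S^\lambda+S'$, so~\eqref{eq:three} gives $\|S''\|_{20\to20}\lesssim\log2\lambda$. By interpolation, $\|S''\|_{40\to40}\lesssim\lambda^{-1/4}\log2\lambda$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The case $p=\infty$ is trivial. Since $\sigma_h\star f(x)$ is continuous in $h$, we may pass to a countable dense subchain, and then to a finite chain. It suffices to show that $\|S^\lambda\|_{p\to p}$ decays like a power of $\lambda$.

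Let $d\geqslant3$. For $1<p\leqslant2$, interpolate the first two bounds in~\eqref{eq:three} with $p_0$ close to $1$. This gives
\[
\|S^\lambda\|_{p\to p}\lesssim\lambda^{1-d(1-1/p)+\varepsilon}
\]
for any $\varepsilon>0$. For $p>d/(d-1)$ and small $\varepsilon$, the exponent is negative. For $2<p<\infty$, interpolate the last two bounds in~\eqref{eq:three}.

Let $d=2$. Interpolating Lemma~\ref{lem:global} with the $L^2$ or the $L^\infty$ bound in~\eqref{eq:three} gives power decay for every $2<p<\infty$. \qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:radial} and~\ref{cor:trade}]
\emph{Positive parts.} Let $|K|\leqslant\Psi$ with $\Psi$ radial and integrable. In polar coordinates, $\Psi_h\star|f|=\int_0^\infty\sigma_{rh}\star|f|\dd\nu(r)$ for a measure $\nu$ of mass $\|\Psi\|_1$. Apply Theorem~\ref{thm:main} to each chain $r\cH$. Minkowski's inequality and density give
\begin{align}\label{eq:radial}
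\|K^*_\cH f\|_{p_1}\lesssim\|\Psi\|_1\|f\|_{p_1},\qquad d/(d-1)<p_1<\infty.
\end{align}
Bounded densities lie in every $L^{p_1}$, so the first claim of Corollary~\ref{cor:radial} follows.

For Corollary~\ref{cor:trade}, split $|K|$ into its restrictions to $B$ and to the annuli $2^{j-1}<|u|\leqslant2^j$, $j\geqslant1$. By Lemma~\ref{lem:solid}, the maximal operator of the $j$-th piece has norm $\lesssim2^{j(d-\alpha)}$ on $L^{p_0}$ for $p_0>1$. By~\eqref{eq:radial}, it has norm $\lesssim2^{-j\ell}$ on $L^{p_1}$. Take $p_0$ near $1$ and $p_1$ near $d/(d-1)$. The interpolated norm on $L^p$ is $\lesssim2^{j((1-\vartheta)(d-\alpha)-\vartheta\ell+\varepsilon)}$, which is summable for small $\varepsilon$.

\emph{Negative parts.} Let $\chi$ be smooth with $\one_{[-1,1]}\leqslant\chi\leqslant\one_{[-2,2]}$. Consider normalized shell kernels, as in~\cite{Sk}:
\[
K(u)=c\sum_{j\geqslant1}j^{-2}A_j\,\chi\Bigl(\frac{|u|/R_j-1}{\varepsilon_j}\Bigr).
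\]
For $1\leqslant|x|\leqslant2$ and $h=(|x|/R_j)I$, we have $K_h(x-y)\gtrsim j^{-2}A_jR_j^d$ on the shell $\{y:\ \bigl||x-y|-|x|\bigr|\leqslant\varepsilon_j\}$.

For Corollary~\ref{cor:radial}, take $R_j=10^{2^j}$, $\varepsilon_j=1/R_j$ and $A_j=R_j^{1-d}$. Following Stein's example~\cite{Stein76}, let $g(y)=|y|^{1-d}\one_{\{\varepsilon_j<|y|<1\}}$. For $\varepsilon_j\leqslant r\leqslant1/2$, the shell meets $\{r<|y|<2r\}$ in volume $\gtrsim\varepsilon_jr^{d-1}$. Hence $K_h\star g(x)\gtrsim j^{-2}2^j$, while $\|g\|_p\lesssim2^{j/p}$ for $p=d/(d-1)$. Lemma~\ref{lem:div} applies. The resulting density has compact support, so it serves for all smaller $p$ as well.

For Corollary~\ref{cor:trade}, take $R_j=2^j$, $\varepsilon_j=2^{-j(d-\alpha+\ell)}/10$ and $A_j=2^{-j\alpha}$. This kernel has the required decay and moment. For $g=\one_{\varepsilon_jB}$,
\[
\frac{K_h\star g(x)}{\|g\|_p}\gtrsim j^{-2}\,2^{j(d-\alpha)}\varepsilon_j^{\vartheta}\gtrsim j^{-2}\,2^{j((1-\vartheta)(d-\alpha)-\vartheta\ell)}\longrightarrow\infty,
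\]
and Lemma~\ref{lem:div} applies again. \qed
\end{proof}

\end{document}
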